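# Sharp Kantorovich-type conditions for the sparse Broyden method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method has a Kantorovich-type convergence theory whose constants do not depend on the number of unknowns. We determine how much of it survives when the update preserves sparsity. Let $d\ge2$ bound the number of entries in each column of the sparsity pattern. Let $h$ be the classical Kantorovich parameter and $\delta$ the normalized error of the initial matrix, both in the spectral norm. Over all such patterns in all dimensions, the optimal threshold $h_d$ for Schubert's method with $\delta=0$ satisfies $\sqrt{d-1}+3/2<1/h_d\le\sqrt d+3$, and $1/h_d=\sqrt d+3/2+o(1)$ as $d\to\infty$. The optimal threshold for $\delta$, with $h$ small but independent of the dimension, is exactly $1/\sqrt d$. Below these thresholds convergence is superlinear, and above them the method can break down on quadratic systems. Two further bounds hold for every row-wise secant update whose directions are chosen before the new function value is known. Its threshold for $\delta$ is at most $(2\sqrt2+o(1))/\sqrt d$, and under affine invariant assumptions no positive constants suffice, even with four unknowns.

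*Keywords:* Broyden; Schubert; Sparse nonlinear equations; Kantorovich theorem; Lower bounds

## 1. Introduction

Kantorovich's theorem deduces the existence of a root, and the convergence of Newton's method, from information near the starting point. Dennis [1] proved a theorem of this kind for Broyden's method [2]. Lui and Nataj [3, Theorems 3.1 and 3.2] gave an affine invariant version which includes superlinear convergence. Their constants are independent of the number $N$ of unknowns. They close by asking for a similar theory for updates that preserve a sparse Jacobian or Hessian.

For nonlinear equations the standard sparse update is due to Schubert [4] and Broyden [5]. Marwil [6] proved its local superlinear convergence and gave a Kantorovich analysis. See also [7] for general structured updates. Marwil's analysis, like the explicit rates for the dense method in [8], rests on Frobenius norm estimates of the kind used in [9]. Passing to such estimates from spectral norm assumptions costs, in general, a factor $\sqrt N$. We know of no published determination of the best constants for the sparse method.

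The purpose of this article is to find the limits of a sparse theory. We show that the assumptions of [3] do not suffice for the row-wise secant methods defined in Section 2, whatever the constants. Under the classical assumptions, the constants are governed by the largest number $d$ of entries in a column. For Schubert's method we find the best bound on the initial matrix error exactly, and the best Kantorovich constant to two terms as $d\to\infty$.

Section 2 contains the lower bounds for general row-wise methods. Sections 3 and 4 prove convergence of Schubert's method with an exact and an approximate initial Jacobian. Section 5 constructs the matching examples, and Section 6 lists open problems. The rest of this section fixes notation and collects three lemmas.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The $i$th coordinate vector is $\mathbf e_i$, the $j$th entry of a vector $v$ is $v(j)$, and $X^{(i)}$ is row $i$ of $X$, written as a column.

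A **pattern** is a family of sets $S_i\subseteq\{1,\dots,N\}$ with $i\in S_i$. A matrix has this pattern if its $i$th row vanishes outside $S_i$ for every $i$. The **column count** is the largest number of sets $S_i$ containing a common index. Let $P_i$ be the coordinate projection onto $S_i$. If the column count is at most $d$, then

$$\sum_i\|P_iv\|^2\le K^2\|v\|^2,\qquad K:=\sqrt d. \tag{1.1}$$

For $0<h<1/2$ and $\delta\ge0$, let $\mathcal K(d,h,\delta)$ be the following class of problems, in all dimensions. The map $F:\Omega\to\mathbb R^N$ is $C^1$ on an open set containing the closed unit ball $\mathcal B$ about $x_0$. The matrices $A_0$ and $F'(x)$ have a given pattern with column count at most $d$, and

$$\begin{gathered}\|F'(x_0)^{-1}\|\le1,\qquad \|F'(u)-F'(v)\|\le\|u-v\|\quad(u,v\in\mathcal B),\\ \|F'(x_0)^{-1}F(x_0)\|\le h,\qquad\|A_0-F'(x_0)\|\le\delta.\end{gathered}$$

The first two bounds are normalizations. If they are $\beta$ and $L$ instead, replace $F$ by $\beta^2LF(x_0+\cdot/(\beta L))$. Then $h=\beta L\|F'(x_0)^{-1}F(x_0)\|$ and $\delta=\beta\|A_0-F'(x_0)\|$.

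By Kantorovich's theorem [10, Section 12.6], every problem in the class has exactly one zero $x^*$ in $\mathcal B$, and

$$\|x^*-x_0\|\le t(h):=1-\sqrt{1-2h}\le2h .$$

Schubert's method is

$$s_n=-A_n^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad A_{n+1}^{(i)}=A_n^{(i)}+F_i(x_{n+1})\frac{P_is_n}{\|P_is_n\|^2},$$

where a row with $P_is_n=0$ is left unchanged. For the full pattern this is Broyden's method. A method **succeeds** if its iterates are well defined, stay in $\mathcal B$, and either reach $x^*$ or converge to it q-superlinearly. In the convergence proofs we assume that $x^*$ is not reached. Put

$$e_n=x_n-x^*,\quad E_n=A_n-F'(x_n),\quad f_n=\|F(x_n)\|,\quad\sigma_n=\|s_n\|,\quad\rho_n=\|E_ns_n\|/\sigma_n .$$

The following lemmas concern problems in $\mathcal K(d,h,\delta)$ and Schubert's method.

**Lemma 1.1.** *A matrix which has the pattern, and whose rows have norm at most $\alpha$, has norm at most $K\alpha$. Also*

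$$\|\nabla F_i(u)-\nabla F_i(v)\|\le\|P_i(u-v)\|,\qquad u,v\in\mathcal B.$$

**Proof.** The first statement follows from (1.1). For the second, the point $\tilde u=x_0+P_i(u-x_0)$ lies in $\mathcal B$, and $F_i(u)=F_i(\tilde u)$ throughout $\mathcal B$. Hence $\nabla F_i(u)=\nabla F_i(\tilde u)$. Apply the Lipschitz condition to $\tilde u$ and $\tilde v$. □

Let $Q_{i,n}$ be the orthogonal projection onto $(P_is_n)^\perp$, and let $J_n=\int_0^1F'(x_n+\tau s_n)\,d\tau$.

**Lemma 1.2.** *If $x_n\in\mathcal B$ and $A_n$ is invertible, then*

$$(1-\|x_n-x_0\|-\rho_n)\sigma_n\le f_n. \tag{1.2}$$

*If also $x_{n+1}\in\mathcal B$, then for every matrix $J$,*

$$(A_{n+1}-J)^{(i)}=Q_{i,n}(A_n-J)^{(i)}+(I-Q_{i,n})(J_n-J)^{(i)}, \tag{1.3}$$

$$\|E_{n+1}^{(i)}-Q_{i,n}E_n^{(i)}\|\le\|P_is_n\|, \tag{1.4}$$

$$f_{n+1}\le(\rho_n+\sigma_n/2)\sigma_n,\qquad\|E_{n+1}\|_F\le\sqrt{\|E_n\|_F^2-\rho_n^2}+K\sigma_n. \tag{1.5}$$

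**Proof.** The identity $F'(x_n)s_n=-F(x_n)-E_ns_n$ gives (1.2). The identity $F(x_{n+1})=(J_n-A_n)s_n$ gives (1.3) and the first part of (1.5). The vector in (1.4) is

$$Q_{i,n}(F'(x_n)-J_n)^{(i)}+(J_n-F'(x_{n+1}))^{(i)},$$

and each term has norm at most $\|P_is_n\|/2$ by Lemma 1.1. Finally, $\sum_i\|Q_{i,n}E_n^{(i)}\|^2\le\|E_n\|_F^2-\rho_n^2$ because $\|P_is_n\|\le\sigma_n$. Together with (1.4) and (1.1), this proves the last inequality. □

**Lemma 1.3.** *If the iterates are well defined in $\mathcal B$ and $\sum\sigma_n<\infty$, then the method succeeds.*

**Proof.** By (1.5), $\|E_n\|_F$ is bounded. Squaring that estimate and summing gives $\sum\rho_n^2<\infty$. The iterates converge and $F(x_n)=-A_ns_n\to0$, so the limit is $x^*$, where $F'$ is invertible. For such a convergent iteration, the Dennis–Moré theorem [11] gives superlinear convergence if $\|(A_n-F'(x^*))s_n\|/\sigma_n\to0$. This holds since $\rho_n\to0$. □

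## 2. Row-wise secant methods

A **row-wise secant method** takes the steps $s_n=-A_n^{-1}F(x_n)$ and uses an update

$$A_{n+1}=A_n+\sum_iF_i(x_{n+1})\,\mathbf e_iw_i^T,\qquad P_iw_i=w_i,\qquad w_i^Ts_n=1\ \text{ if }P_is_n\ne0.$$

The directions $w_i$ may be arbitrary functions of the pattern, $A_0$, the points $x_0,\dots,x_{n+1}$, and the values $F(x_0),\dots,F(x_n)$. This includes Schubert's update and its weighted variants.

Lui and Nataj use the affine invariant Lipschitz condition below. It does not suffice for any method of this class.

**Theorem 2.1.** *Fix a row-wise secant method, $0<h\le1$ and $R>0$. There is a quadratic map $F:\mathbb R^4\to\mathbb R^4$, with a pattern of column count two, such that*

$$\|F'(x_0)^{-1}F(x_0)\|\le h,\qquad\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le h\|u-v\|\quad(u,v\in\mathbb R^4),$$

*and, starting from $A_0=F'(x_0)$, either $A_1$ is singular or $\|s_1\|>R$.*

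**Proof.** Put $\tau=h/2$, $\eta=h^2/4$ and $x_0=0$. Let $F=A_0\phi$, where

$$A_0=\begin{pmatrix}1&0&0&0\\-1&1&0&0\\0&1&\varepsilon&-1\\0&0&0&1\end{pmatrix},\qquad\phi_j(x)=x(j)-\tau+\frac{\eta_j}{\tau}x(j)^2,\qquad\eta_j\in\{0,\eta\}.$$

Use the pattern of $A_0$. The assumptions hold, and $s_0=\tau(1,1,1,1)^T$. Necessarily $w_1=\mathbf e_1/\tau$, $w_4=\mathbf e_4/\tau$ and $w_2=(a,1-a,0,0)^T/\tau$, where $a$ does not depend on the $\eta_j$.

Take $\eta_3=0$ and $\eta_4=\eta_2$. Then $F_3(x_1)=0$, so the third row is unchanged. Suppose $A_1$ is invertible, and write $s_1(j)=\tau(\zeta_j-1)$ and $r=\eta_2-\eta_1$. The equations for $s_1$ become

$$\zeta_1=\frac1{1+\eta_1},\quad\zeta_4=\frac1{1+\eta_2},\quad\zeta_2=\frac{(1-ra)\zeta_1}{1+r(1-a)},\quad\varepsilon s_1(3)=\tau(\zeta_4-\zeta_2).$$

If $|a|\ge1/2$, choose $(\eta_1,\eta_2)=(0,\eta)$. Otherwise choose $(\eta,0)$. In the two cases $\zeta_2-\zeta_4$ equals

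$$\frac{-\eta^2a}{(1+\eta)(1+\eta-\eta a)}\qquad\text{and}\qquad\frac{\eta^2(1-a)}{(1+\eta)(1-\eta(1-a))},$$

respectively. Since $\eta\le1/4$, its modulus is at least $\eta^2/4$. Thus $\|s_1\|\ge\tau\eta^2/(4\varepsilon)>R$ for small $\varepsilon>0$. □

We therefore use $\mathcal K(d,h,\delta)$ from now on. Even in this class, no choice of directions gives constants independent of the pattern. The proof hides a star in a complete graph, an idea taken from the lower bound for oblivious routing in [12].

**Theorem 2.2.** *Fix a row-wise secant method. Let $b=\lfloor(d-1)/2\rfloor$, and suppose $\delta\sqrt b>2(1+\delta)$. For every $0<h<1/2$ and $R>0$, there is a linear problem in $\mathcal K(d,h,\delta)$ for which $A_1$ is singular or $\|s_1\|>R$.*

**Proof.** Let $m=2b+1$ and $\beta=\delta/(1+\delta)$, so that $\beta\sqrt b>2$. Arrange the indices in groups, each a copy of $\mathbb Z_m$, on levels $0,\dots,\ell$.

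Levels 0 and 1 have one group each. Index $a$ on level 1 has index $a$ on level 0 as its only parent. Every group on a level $1\le k<\ell$ has $b$ child groups on level $k+1$, labelled $c=1,\dots,b$. Index $a$ of child group $c$ has the two parents $a$ and $a+c$ in the parent group. Let $S_i$ consist of $i$ and its parents. The pattern is triangular, with column count at most $m\le d$.

Put $\tau=h/(2(1+\delta)\sqrt m)$, and let $s(i)=\tau\mu^k$ on level $k$. Here $0<\mu<\beta$ is so small that $\|s\|\le2\tau\sqrt m$. Whenever $\Delta$ has the pattern and $\|\Delta\|\le\beta$, the problem

$$F(x)=(1+\delta)\big((I+\Delta)x-s\big),\qquad A_0=(1+\delta)I,\qquad x_0=0$$

belongs to $\mathcal K(d,h,\delta)$. Its first step is $s$, and the directions $w_i$ do not depend on $\Delta$. With $r=\Delta s$, the second step $z=s_1$ satisfies

$$z(i)+r(i)\,w_i^Tz=-r(i). \tag{2.1}$$

Put $p_{ij}=w_i(j)s(j)$, so that $\sum_jp_{ij}=1$. Suppose $|p_{ii}|\ge\mu/\beta$ for some $i$ outside level 0. A single entry of $\Delta$, in the column of a parent of $i$, can then produce $r(i)=-s(i)/p_{ii}$. This makes $A_1$ singular.

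We may thus assume $|p_{ii}|<\mu/\beta$ for all such $i$. With $q_{ij}=\min\{1,|p_{ij}|\}$, an index with parents $j,j'$ satisfies

$$q_{ij}^2+q_{ij'}^2\ge\tfrac12(1-\mu/\beta)^2. \tag{2.2}$$

Select one *active* index in every group outside level 0. On level 1 choose it uniformly at random. If $v$ is active in a group, choose $v$ or $v-c$ in child group $c$, each with probability $1/2$. The chosen index has the active parent $v$ and the inactive parent $v\pm c$. These inactive parents are all distinct.

Give each active row of $\Delta$ one entry $\pm\beta$, in the column of its inactive parent, and let all other entries vanish. Then $\|\Delta\|=\beta$. Choose the signs so that $r(i)w_i(i)\le0$. The diagonal coefficients in (2.1) now lie in $(0,1]$.

Inactive indices have $z(i)=0$. The active index on level 1 has $|z(i)|\ge\beta\tau$. An active index $i$ with active parent $j$ has $|z(i)|\ge\beta q_{ij}|z(j)|-\tau\mu$. Let $\Pi_i$ be the product of the $q$'s along the active chain ending at $i$. For active $i$ on level $\ell$, induction gives

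$$|z(i)|\ge\tau(\beta^\ell\Pi_i-\ell\mu).$$

Set $\Pi_i=0$ for inactive $i$, and let $g_i$ be the expectation of $\Pi_i^2$. Then $g_i=1/m$ on level 1, and $g_i=(q_{ij}^2g_j+q_{ij'}^2g_{j'})/2$ on later levels. By (2.2), the sum of $g_i$ over level $\ell$ is at least $(b(1-\mu/\beta)^2/4)^{\ell-1}$. Hence, for some selection,

$$\|z\|\ge\tau\beta\Big(\frac{\beta\sqrt b\,(1-\mu/\beta)}2\Big)^{\ell-1}-\tau\ell\mu\,b^{(\ell-1)/2}.$$

Take $\ell$ large and then $\mu$ small. □

For $R\ge2$, the second alternative puts $x_2$ outside $\mathcal B$, where the assumptions do not even guarantee that $F$ is defined.

## 3. Schubert's method with the exact initial Jacobian

**Theorem 3.1.** *Suppose that $C=3$ and $d\ge1$, or that $C>3/2$ and $d$ is sufficiently large in terms of $C$. If*

$$h\le\frac1{\sqrt d+C},$$

*then Schubert's method succeeds on every problem in $\mathcal K(d,h,0)$.*

**Proof.** We may assume $h=1/(K+C)$. Call $(\lambda,\varepsilon)$ *admissible at $n$* if

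$$\|E_n\|_F\le\varepsilon<\lambda\le1-\|x_n-x_0\|,\qquad10(K+1)f_n\le(\lambda-\varepsilon)(2\lambda-\varepsilon).$$

**Claim 1.** *If $(\lambda,\varepsilon)$ is admissible at $n$, then $A_n$ is invertible and*

$$(\lambda',\varepsilon')=\Big(\lambda-\sigma_n,\ \sqrt{\varepsilon^2-\rho_n^2}+K\sigma_n\Big)$$

*is admissible at $n+1$.*

Invertibility follows from $\varepsilon<\lambda$. The scalar inequalities below are homogeneous if $f_n$ and $f_{n+1}$ are given degree two, so we compute with $\lambda=1$. Write $\rho=\rho_n$, $\sigma=\sigma_n$ and

$$\zeta=\sqrt{\varepsilon^2-\rho^2},\qquad\gamma=1-\zeta,\qquad Y=\frac{(1-\varepsilon)(2-\varepsilon)}{(1-\rho)(1-\zeta)}.$$

Section 3.1 shows that

$$Y\le2,\qquad Y\varepsilon\le9/8. \tag{3.1}$$

By (1.2), $(K+1)\sigma\le Y\gamma/10\le\gamma/5$. Thus $\sigma\le\gamma/10$, the point $x_{n+1}$ lies in $\mathcal B$, and (1.5) applies. Moreover,

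$$\lambda'-\varepsilon'\ge0.8\gamma,\qquad2\lambda'-\varepsilon'\ge1+0.7\gamma,\qquad10(K+1)f_{n+1}\le\gamma(Y\rho+0.1\gamma).$$

It remains to check that $Y\rho+0.1\gamma\le0.8(1+0.7\gamma)$, that is, $Y\rho+0.46\zeta\le1.26$. By the Cauchy–Schwarz inequality,

$$Y\rho+0.46\zeta\le\varepsilon\sqrt{Y^2+0.46^2}\le\sqrt{(9/8)^2+0.46^2}<1.22 .$$

This proves Claim 1.

Next we find an admissible pair at $n=2$. We have $\sigma_0\le h$, $f_1\le h^2/2$ and $\|E_1\|_F\le Kh$. Lemma 1.1 also gives $|F_i(x_1)|\le\|P_is_0\|^2/2$. So for every unit vector $v$,

$$\|(A_1-A_0)v\|^2\le\frac12\sum_i|F_i(x_1)|\,\|P_iv\|^2\le\frac{f_1}2\Big(\sum_i\|P_iv\|^4\Big)^{1/2}\le\frac{Kh^2}4 .$$

Therefore $A_1$ is invertible and $\sigma_1\le\bar\sigma:=h^2/(2-h\sqrt K)$. Put

$$\lambda=1-h-\bar\sigma>0,\qquad\varepsilon=\sqrt{K^2h^2-\rho_1^2}+K\bar\sigma,\qquad\omega=10(K+1)\bar\sigma/\lambda .$$

By (1.5), this pair is admissible at 2 provided that $\omega(\rho_1+\bar\sigma/2)<\lambda-\varepsilon$. Since

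$$\omega\rho_1+\sqrt{K^2h^2-\rho_1^2}\le Kh\sqrt{1+\omega^2}\le Kh(1+\omega^2/2),$$

it is enough that

$$\tfrac12Kh\omega^2+\tfrac12\omega\bar\sigma+(K+1)\bar\sigma<1-(K+1)h=(C-1)h. \tag{3.2}$$

This is also verified in Section 3.1. By Claim 1 the iteration is well defined in $\mathcal B$, and $\sum_{n\ge2}\sigma_n\le\lambda$. Lemma 1.3 completes the proof. □

### 3.1. Appendix

For (3.1), use the identity

$$2(1-\rho)(1-\zeta)=(1-\rho-\zeta)^2+1-\varepsilon^2 .$$

It shows that $Y\le2$ is equivalent to $(1-\rho-\zeta)^2\ge(1-\varepsilon)(1-2\varepsilon)$. This is clear for $\varepsilon\ge1/2$, and follows from $\rho+\zeta\le\sqrt2\,\varepsilon$ otherwise. The identity also gives $Y\varepsilon\le2\varepsilon(2-\varepsilon)/(1+\varepsilon)$. This is at most $9/8$ because $16\varepsilon^2-23\varepsilon+9>0$.

For (3.2), first fix $C>3/2$ and let $d\to\infty$. Then $\bar\sigma\sim h^2/2$ and $\omega=O(h)$, so the left side is $h/2+o(h)$, as required.

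Now let $C=3$. Then $h\le1/4$ and $h\sqrt K<1/3$, so $\bar\sigma\le0.6h^2$. Also $\lambda\ge1-2h=(K+1)h$, so $\omega\le6h$. The left side of (3.2), divided by $h$, is at most

$$18h(1-3h)+1.8h^2+0.6(1-2h)=0.6+16.8h-52.2h^2<1.96<2 .$$

## 4. Schubert's method with an approximate initial Jacobian

When $\delta>0$, the norm $\|E_0\|_F$ can be as large as $\delta\sqrt N$, and the preceding argument is not available. For a linear problem, Lemma 1.1 gives the contraction factor $K\delta/(1-K\delta)$, which is useful only if $K\delta<1/2$. To reach $K\delta<1$, we estimate all steps together. The proof of the next lemma uses a storage function in the sense of Willems [13].

**Lemma 4.1.** *Let $\xi_0,\xi_1,\dots$ be vectors and let $\|a_0\|\le\alpha_0<\alpha$. Let $a_{n+1}$ be the orthogonal projection of $a_n$ onto $(\xi_{n+1}-\xi_n)^\perp$. Then for every $m\ge0$,*

$$\sum_{n=0}^m\big(a_n^T(\xi_{n+1}-\xi_n)\big)^2\le\alpha^2\Big(\sum_{n=1}^{m+1}\|\xi_n\|^2+\frac{\alpha_0^2}{\alpha^2-\alpha_0^2}\|\xi_0\|^2\Big).$$

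**Proof.** By scaling, take $\alpha=1$. For $u=\|a\|^2<1$, define

$$V(a,\xi)=u^2\|\xi\|^2+\Big(\frac1{1-u}-u\Big)(a^T\xi)^2 .$$

Then $0\le V(a,\xi)\le u\|\xi\|^2/(1-u)$. Section 4.1 shows that, if $a'$ is the projection of $a$ onto $(\xi'-\xi)^\perp$, then

$$\big(a^T(\xi'-\xi)\big)^2+V(a',\xi')\le V(a,\xi)+\|\xi'\|^2. \tag{4.1}$$

Sum this inequality along the sequence. □

**Theorem 4.2.** *Schubert's method succeeds on every problem in $\mathcal K(d,h,\delta)$ in each of the following cases:*

*(i) $\delta\sqrt d<1$ and $h\sqrt d\le10^{-6}(1-\delta\sqrt d)^6$.*

*(ii) $(h+\delta)\sqrt d\le\vartheta<1$, and $d$ is sufficiently large in terms of $\vartheta$.*

**Proof.** Put $J=F'(x^*)$ and $\lambda=1-\|e_0\|$. Then $\|J^{-1}\|\le1/\lambda$.

**Claim 2.** *Let $0<\kappa\le\lambda$ and suppose $x_0,\dots,x_p$ are well defined in $\mathcal B$. If the rows of $A_p-J$ have norm at most $(\lambda-\kappa)/K$, and $K\|e_p\|\le\kappa^6/5000$, then the method succeeds.*

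Let $\ell=\kappa/(10K)$. We show by induction on $m\ge p$ that $x_m$ is defined and $\sum_{n=p}^m\|e_n\|\le\ell$. Since $\ell<\lambda$, these iterates lie in $\mathcal B$, and Lemma 1.3 then proves the claim. The case $m=p$ is clear.

Assume the statement for $m$. We have $\|J_n-J\|\le(\|e_n\|+\|e_{n+1}\|)/2$ for $p\le n<m$. So by (1.3), the rows of $A_n-J$ have norm at most $\alpha_0=(\lambda-0.9\kappa)/K$ for $p\le n\le m$. By Lemma 1.1, $A_m$ is invertible and $x_{m+1}$ is defined.

Fix $p\le j\le m$. For $j\le n\le m$, write $A_n-J=D_n+R_n$, where

$$D_j=A_j-J,\qquad D_{n+1}^{(i)}=Q_{i,n}D_n^{(i)}.$$

Both $D_n$ and $R_n$ have the pattern. By (1.3), the rows of $R_n$ have norm at most $\ell$, so $\|R_n\|\le\kappa/10$. The iteration gives

$$Je_{n+1}=-D_ns_n-R_ns_n-(F(x_n)-Je_n), \tag{4.2}$$

and the last term has norm at most $\|e_n\|^2/2\le\kappa\|e_n\|/20$.

Let $X^2=\sum_{n=j+1}^{m+1}\|e_n\|^2$. Apply Lemma 4.1 to each row of $D_n$, with the vectors $P_ie_n$ and with $\alpha=(\lambda-\kappa/2)/K$. Here $\alpha_0^2/(\alpha^2-\alpha_0^2)\le5/(4\kappa)$. Summing over the rows and using (1.1),

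$$\sum_{n=j}^m\|D_ns_n\|^2\le(\lambda-\kappa/2)^2\Big(X^2+\frac5{4\kappa}\|e_j\|^2\Big).$$

Minkowski's inequality in (4.2) now yields

$$\lambda X\le(\lambda-\kappa/2)\Big(X+\sqrt{\tfrac5{4\kappa}}\,\|e_j\|\Big)+\frac\kappa{10}(2X+\|e_j\|)+\frac\kappa{20}(X+\|e_j\|).$$

Hence $X\le5.1\kappa^{-3/2}\|e_j\|$.

With $M=36\kappa^{-3}$, the sums $T_j=\sum_{n=j}^{m+1}\|e_n\|^2$ therefore satisfy $T_j\le M\|e_j\|^2$. It follows that $T_{j+1}\le(1-1/M)T_j$, and so

$$\sum_{n=p}^{m+1}\|e_n\|\le\sqrt M\,\|e_p\|\sum_{k\ge0}(1-1/M)^{k/2}\le2M^{3/2}\|e_p\|=432\kappa^{-9/2}\|e_p\|\le\ell .$$

This proves Claim 2.

For (i), take $p=0$ and $\kappa=(1-K\delta)/2$. Then $K\|e_0\|\le2Kh\le\kappa^6/5000$. The rows of $A_0-J$ have norm at most $\delta+\|e_0\|\le(\lambda-\kappa)/K$, so the claim applies.

For (ii), we have $\|e_0\|\le t(h)\le h+O(1/d)$ and

$$\|e_1\|\le\frac{\delta\|e_0\|+\|e_0\|^2/2}{1-\delta}=O(1/d),$$

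with absolute implied constants. By (1.4), the rows of $A_1-J$ have norm at most $\delta+\sigma_0+\|e_1\|\le\vartheta/K+O(1/d)$. For large $d$, the claim applies with $p=1$ and $\kappa=(1-\vartheta)/2$. □

### 4.1. Appendix

We prove (4.1). The case $\xi'=\xi$ is trivial. Otherwise put

$$u'=\|a'\|^2,\qquad g=u-u',\qquad l=1-u,\qquad l'=1-u',\qquad H=l+u'l'.$$

Let $v$ be a unit vector parallel to $\xi'-\xi$ with $a=a'+\sqrt g\,v$. Write $\xi=\tau v+\zeta$ and $\xi'=\tau'v+\zeta$, where $\zeta\perp v$. Also write $a'^T\zeta=\sqrt{u'}\,y$ with $|y|\le\|\zeta\|$. The right side of (4.1) minus the left side is

$$\begin{aligned}\Gamma={}&u^2\tau^2+(1-u'^2)\tau'^2-g(\tau'-\tau)^2+(1+u^2-u'^2)\|\zeta\|^2\\&+(1/l-u)(\sqrt g\,\tau+\sqrt{u'}\,y)^2-(1/l'-u')u'y^2 .\end{aligned}$$

Since $1-u'^2-g=H>0$, the second and third terms together are at least $-(g+g^2/H)\tau^2$. Replace $\|\zeta\|^2$ by $y^2$. The coefficient of $y^2$ becomes $1+ug+u'g/(ll')$, from which we drop $ug$. This gives

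$$l\Gamma\ge Uu'\tau^2+2(1-ul)\sqrt{gu'}\,\tau y+Wy^2,$$

where

$$U=ul+\frac{g(l+ul')}H,\qquad W=l+\frac{u'g}{l'}=\frac{l^2+g(1-g)}{l'} .$$

It suffices to prove $UW\ge g(1-ul)^2$.

Because $u\ge gu'$ and $l'\ge g$, we have $uH=ul+uu'l'\ge gu'(l+u)=gu'$. Hence

$$(l+ul')(1-g)=H-lgu'\ge H(1-ul).$$

Also $l+ul'\ge H$. Therefore

$$l'UW\ge ulg(1-g)+gl^2+g^2(1-ul)=g(l'-2ulg).$$

The last expression exceeds $gl'(1-ul)^2$ by $gul^2(2-ul')\ge0$. This proves (4.1).

## 5. Breakdown of Schubert's method

Broyden's update applies the same projection to all rows of the error matrix. Schubert's update can project them separately. We use this to turn the rows until they are nearly parallel, so that the spectral norm of the error approaches its Frobenius norm. Turning a vector by many nearby projections is a classical device. See, for instance, [14]. Here the iteration itself must be made to generate those projections.

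**Theorem 5.1.** *Let $d\ge2$, $0<h<1/2$ and $\delta\ge0$. Suppose that*

$$\text{(a)}\quad\delta\sqrt d>1\qquad\text{or}\qquad\text{(b)}\quad(t(h)+\delta)\sqrt{d-1}>1-t(h).$$

*Then $\mathcal K(d,h,\delta)$ contains a problem, with $F$ a quadratic map on $\mathbb R^N$ and $F'(x_0)=I$, for which Schubert's method produces a singular $A_n$ with $F(x_n)\ne0$. Alternatively, given any $R$, the problem can be chosen so that some step is longer than $R$.*

**Proof.** We begin with a dense map $G$ on $\mathbb R^d$, and run Broyden's method from $w_0=0$ and a matrix $B_0$.

In case (a), take $G(w)=w$ and $B_0=(1+\delta)I$. The iteration rests at $w^*=0$. Put $\lambda=1$ and $C_0=B_0$.

In case (b), choose $0<h'<h$ for which (b) still holds, and let $t=t(h')$. For $w=(z,y)\in\mathbb R\times\mathbb R^{d-1}$, take

$$G(z,y)=\big(z-h'-\tfrac12z^2+\tfrac12\|y\|^2,\ y-zy\big),\qquad B_0=\operatorname{diag}(1,(1+\delta)I).$$

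The matrix $I-G'(w)$ is linear in $w$. It is $zI$ plus a skew matrix of norm $\|y\|$, so its norm is $\|w\|$. The iterates have $y=0$, and the $z_n$ are secant iterates. With $z_{-1}=z_0=0$,

$$t-z_{n+1}=\frac{(t-z_n)(t-z_{n-1})}{2-z_n-z_{n-1}} .$$

They increase to $t$ with order $(1+\sqrt5)/2$. Put $w^*=(t,0)$, $\lambda=1-t$ and $C_0=\operatorname{diag}(1-t,(1+\delta)I)$.

In both cases $\|G(0)\|<h$, every $B_n$ is invertible, $B_n\to C_0$, and $\|w_n-w^*\|\le\exp(-n^2)$ for large $n$. Furthermore,

$$G'(w^*)=\lambda I,\qquad\det C_0>0,\qquad\|C_0-\lambda I\|_F>\lambda. \tag{5.1}$$

For an index $i$ and a unit vector $v$, define the *move* $(i,v)$ by

$$C\mapsto C-\mathbf e_i\mathbf e_i^T(C-\lambda I)vv^T .$$

It projects row $i$ of $C-\lambda I$ onto $v^\perp$.

**Claim 3.** *There are moves $(i_1,v_1),\dots,(i_q,v_q)$ taking $C_0$ successively to $C_1,\dots,C_q$, with $\det C_k>0$ for $k<q$ and $\det C_q<0$.*

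Let $a$ be the vector of the row norms of $C_0-\lambda I$. A vector can be turned through an angle $\varphi\le\pi$ by $j\ge3$ projections, while its length is multiplied by $\cos^j(\varphi/j)$. This factor tends to 1 as $j\to\infty$. Turning each nonzero row towards $-a$, we come arbitrarily close to $\lambda I-aa^T/\|a\|$. By (5.1), this matrix has negative determinant.

Fix such a sequence of moves, ending at a negative determinant. Each determinant along it is an analytic function of the unit vectors, on a connected product of spheres. None of these functions vanishes identically, since vectors orthogonal to the rows concerned leave $C_0$ unchanged. A small perturbation therefore makes all the determinants nonzero. Stop at the first negative one. This proves Claim 3.

We now add variables that move at prescribed times. Let $p$ be a large integer, $\nu=1/p$ and $\pi_k=\nu^{2k+1}$. A *delay line* of length $n$ has variables $y_1,\dots,y_n,c_0,\dots,c_n$, all initially zero. Its equations, with their natural pattern, are

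$$y_k-\nu=0,\qquad c_0-\nu=0,\qquad c_k-\nu y_kc_{k-1}=0\qquad(1\le k\le n).$$

Its initial matrix is $I$, which is its Jacobian at the starting point.

**Claim 4.** *Under Schubert's method, $y_k$ moves only at step 0, and $c_k$ moves only at step $k$, by $\pi_k$. The matrix of the line remains unit triangular.*

The linear equations are solved at step 0. The equation for $c_k$ has zero residual, and its row is unchanged, until $c_{k-1}$ moves at step $k-1$. Its residual then becomes $-\nu^2\pi_{k-1}=-\pi_k$. The resulting update affects only the columns of $y_k$ and $c_{k-1}$, which never move again. So $c_k$ moves by $\pi_k$ at step $k$, and its residual is zero afterwards. Claim 4 follows by induction.

For $k=1,\dots,q$, let $n_k=p+2(k-1)$. *Mark* the pairs $(i,n_k)$ for all $1\le i\le d$, and the pairs $(i,n_k+1)$ for $i\ne i_k$. For every marked pair $(i,n)$, add a separate delay line of length $n$, and call its last variable $c_{i,n}$. Define the first $d$ components of $F$ by

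$$F_i=G_i(w)+\sum_{n:\,(i,n)\text{ marked}}\gamma_{i,n}\,(c_{i,n}/\pi_n)^2 .$$

Let $S_i$ consist of the $d$ coordinates of $w$ and these variables $c_{i,n}$. Each coordinate of $w$ occurs in $d$ rows, and every other variable in two. Take $x_0=0$ and $A_0=\operatorname{diag}(B_0,I)$.

From now on $w_n$, $u_n$ and $r_n$ denote the first $d$ components of $x_n$, $s_n$ and $F(x_n)$, and $B_n$ is the leading $d\times d$ block of $A_n$. By Claim 4, $\det A_n=\det B_n$. The entry of row $i$ in column $c_{i,n}$ is still zero at the only step at which that variable moves. Hence

$$B_nu_n=-r_n,\qquad B_{n+1}^{(i)}=B_n^{(i)}+\frac{r_{n+1}(i)\,u_n}{\|u_n\|^2+m_{i,n}\pi_n^2}, \tag{5.2}$$

where $m_{i,n}$ is 1 for marked pairs and 0 otherwise. Up to $w_p$ and $B_p$, this is the dense iteration above. For a marked pair, the choice of $\gamma_{i,n}$ gives $r_{n+1}(i)$ any desired value without affecting earlier residuals.

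Put $\tau=\pi_{p+2q}^3$. All asymptotic statements below refer to $p\to\infty$, with $q$ fixed.

**Claim 5.** *The coefficients $\gamma_{i,n}=O(\tau)$ can be chosen so that, for $0\le k\le q$,*

$$B_{p+2k}=C_k+o(1),\qquad r_{p+2k}=O(\tau),\qquad w_{p+2k}-w^*=O(\tau).$$

This holds for $k=0$, because $\log(1/\tau)=O(p\log p)$. Assume it for $k-1$ and put $n=n_k$. Since $C_{k-1}$ is invertible, $u_n=O(\tau)$. All rows are marked at step $n$, so coefficients of size $O(\tau)$ can make

$$r_{n+1}=-\tau C_{k-1}v_k .$$

By (5.2), $B_{n+1}=B_n+O(\tau^2/\pi_n^2)=C_{k-1}+o(1)$. Thus $u_{n+1}=\tau(v_k+o(1))$.

At step $n+1$, choose coefficients of size $O(\tau)$ so that $r_{n+2}(i)=0$ for $i\ne i_k$. The remaining entry of $r_{n+2}$ is entry $i_k$ of

$$G(w_{n+2})-G(w_{n+1})-B_{n+1}u_{n+1}=-\tau\big((C_{k-1}-\lambda I)v_k+o(1)\big).$$

Row $i_k$ is unmarked at this step, so

$$B_{n+2}=B_{n+1}+\frac{r_{n+2}u_{n+1}^T}{\|u_{n+1}\|^2}=C_k+o(1). \tag{5.3}$$

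This proves Claim 5.

Repeat the last stage, $n=n_q$, with an arbitrary unit vector $v$ in place of $v_q$. All estimates are uniform in $v$. For large $p$,

$$\chi(v)=\det B_{n+2}/\det B_{n+1}$$

is continuous on the unit sphere. It is negative at $v_q$, and close to 1 when $v$ is orthogonal to row $i_q$ of $C_{q-1}-\lambda I$. So it takes the value zero and all small positive values.

If $\chi(v)=0$, then $A_{n+2}$ is singular, and $r_{n+2}\ne0$ by (5.3). If $\chi(v)>0$, the Sherman–Morrison formula gives

$$u_{n+1}^Tu_{n+2}=(1/\chi(v)-1)\|u_{n+1}\|^2 .$$

Since $\|u_{n+1}\|\ge\tau/2$, the step $u_{n+2}$ can be made arbitrarily long with $p$ fixed.

It remains to check the assumptions. We have $F'(0)=I$ and $\|A_0-I\|=\delta$. The delay lines contribute $O(p)$ entries equal to $-1/p$ to $F(0)$, so $\|F(0)\|=\|G(0)\|+o(1)$. The Jacobian is Lipschitz on $\mathbb R^N$ with constant at most

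$$1+\nu+2\max_{i,n}|\gamma_{i,n}|/\pi_n^2 .$$

This is bounded by a number $L=1+o(1)$ independent of $v$. For large $p$, the map $x\mapsto LF(x/L)$ belongs to $\mathcal K(d,h,\delta)$. It produces the same matrices, and its steps are $L$ times as long. □

Let $h_d$ be the supremum of the $h$ for which Schubert's method succeeds throughout $\mathcal K(d,h,0)$. Let $\delta_d$ be the supremum of the $\delta$ for which it succeeds throughout $\mathcal K(d,h,\delta)$ for some $h>0$.

**Corollary 5.2.** *For every $d\ge2$,*

$$\delta_d=\frac1{\sqrt d},\qquad\sqrt{d-1}+\frac32+\frac1{4\sqrt{d-1}+2}\le\frac1{h_d}\le\sqrt d+3 .$$

*Moreover, $1/h_d-\sqrt d\to3/2$ as $d\to\infty$. For fixed $a>0$, $b\ge0$ and all large $d$, the method succeeds throughout $\mathcal K(d,a/\sqrt d,b/\sqrt d)$ if $a+b<1$, and does not if $a+b>1$.*

**Proof.** For $\delta=0$, condition (b) says that $h>t-t^2/2$ with $t=1/(1+\sqrt{d-1})$. The reciprocal of $t-t^2/2$ is the stated lower bound for $1/h_d$. The remaining assertions follow from Theorems 3.1, 4.2 and 5.1, using $t(h)\ge h$ for the last one. □

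**Example 5.1.** For every tridiagonal system, of any size, $h\le0.211$ and $A_0=F'(x_0)$ guarantee superlinear convergence. A theorem covering all patterns of column count three cannot allow $h=0.329$. For the five-point stencil, $h\le0.190$ suffices, while $h_5\le5/18$.

## 6. Conclusion

The affine invariant theory of Lui and Nataj has no counterpart, valid for all patterns, for the row-wise secant methods of Section 2. Under the classical assumptions, Schubert's method has a theory independent of the dimension. Its optimal thresholds over patterns of column count at most $d\ge2$ are $\delta_d=1/\sqrt d$ and $h_d=1/(\sqrt d+3/2+o(1))$. No other row-wise secant method can improve the first by more than a factor $2\sqrt2+o(1)$.

Several questions remain. We have not found $h_d$ exactly for fixed $d$. Our examples use specially built patterns, so a particular pattern, such as the tridiagonal one, may admit larger constants. Finally, we have not treated symmetric sparse updates, including the matrix completion method of Yamashita [15] mentioned in [3].
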